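# Minimax Forecasting of Gaussian Long Memory Aggregates without the Memory Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forecasting experiments suggest that it pays to account for long memory, but hardly pays to estimate its strength. We ask how well a persistent series can be forecast when the form of its memory is unknown, and what knowledge of the memory parameter $d$ is worth. We consider Gaussian processes with stationary increments that aggregate first-order autoregressions with coefficients in $[0,1]$. The mixing distribution is arbitrary, and geometrically decaying short-run dynamics are allowed. This covers all Gaussian ARFIMA processes with $0\le d\le 1$.

For sample size $T$ and horizons $h\le T^\alpha$, $\alpha<1$, the minimax relative excess mean squared error of level-equivariant forecasts is asymptotically $h\log^2(T/h)/(2\pi^2T)$. It is attained by a least squares regression on lags and exponential smoothers whose smoothing constants are fixed a priori.

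Apart from finitely many degenerate horizons, the same regression is locally minimax at every process of the class with $d>0$, and at every process of the class if $\log h=o(\log T)$. In this worst-case sense, a forecaster who is told $d$, the short-run dynamics and the spectrum up to a vanishing relative error gains nothing to first order.

## 1 Introduction

Inflation rates and volatilities remember their distant past. The usual way to exploit this is fractional integration [FI]: one estimates a memory parameter $d$, differences the series $d$ times and fits an autoregression [AR] to what remains. Hassler and Pohle (2019) find that the first step can be skipped. In their experiments the a priori choice $d=0.5$ beats short memory competitors and is about as accurate as any estimated value. They conclude that little is gained by estimating $d$, and they suggest combining forecasts as a next step. Their findings raise two theoretical questions. What is the best accuracy that any method can guarantee under persistence of unknown form? And can it be reached without estimating $d$?

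Much of the existing evidence is experimental; see Crato and Ray (1996) and Bhardwaj and Swanson (2006). Vera-Valdés (2017) stresses that the aggregation mechanism of Robinson (1978) and Granger (1980), the leading explanation of long memory, does not produce autoregressive fractionally integrated moving average [ARFIMA] processes. He studies the consequences by simulation. On the theoretical side, Chan, Huang and Ing (2013) obtain an excess mean squared error [MSE] of order $1/T$ for correctly specified ARFIMA models. An AR($p$) has an approximation error of order $1/p$ under FI (Godet, 2007a). For slowly growing $p$, Godet (2007b) adds the estimation error $p/T$, extending Ing and Wei (2003). The sum of these two terms is never of smaller order than $T^{-1/2}$.

Closest to our work are methods built from a few fixed filters. Corsi (2009) regresses on moving averages, and Bollerslev et al. (2018) regress on exponential smoothers. Hazan, Singh and Zhang (2017) introduce fixed spectral filters for linear systems. With such filters, Rashidinejad, Jiao and Russell (2020) bound the cumulative one-step loss relative to a Kalman filter with real eigenvalues by a power of $\log T$. Song (2026) shows that a known stationary fractional process requires a number of exponential modes of order $\log^2(1/\tau)$ to be predicted one step ahead with excess error $\tau$. These results do not determine the smallest attainable error when the process has to be learned from the series being forecast, nor its dependence on the horizon.

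Our first contribution is to determine this error. We consider all Gaussian aggregates of AR(1) processes with coefficients in $[0,1]$, stationary or not, with geometrically decaying short-run dynamics. For horizons $h\le T^\alpha$, $\alpha<1$, and forecasts that shift with the level of the series, the minimax relative excess MSE is

$$(1+o(1))\,\frac{h}{T}\,\frac{\log^2(T/h)}{2\pi^2}.$$

One least squares regression attains it. The regression involves no estimate of $d$ or of the mean, no bandwidth and no order selection.

Our second contribution concerns the value of knowing $d$. We find the local minimax error around each process with $d>0$, and around every process of the class if $\log h=o(\log T)$, excluding at most finitely many degenerate horizons. The lower bound applies to a forecaster who knows $d$ exactly, yet the same regression attains it.

Third, we show that fractional differencing does not suffice for this accuracy. For a suitable aggregate, every filter made of a fractional difference of order $d\in[0,1]$ and $p$ lags with nonrandom coefficients has a one-step excess error of order at least $1/p$.

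The next section introduces the model. The third section presents the forecasting method and bounds its error, and the fourth shows that the bound cannot be improved. The fifth section turns to fractional differencing, and the sixth concludes. Proofs are collected in the Appendix.

## 2 Modeling long memory

Let $L$ be the lag operator and $\Delta=1-L$. Suppose that many AR(1) units respond to a common shock and that their coefficients follow a probability distribution $\nu$ on $[0,1]$. Their average has the transfer function

$$\psi(z)=\sum_{j\ge0}\psi_jz^j=\int_{[0,1]}\frac{\nu(d\rho)}{1-\rho z}.\tag{1}$$

We write $\mathcal G$ for the set of all such functions. No smoothness or tail condition is imposed on $\nu$.

**Assumption 1** *Let $\{\varepsilon_t\}$ be iid $N(0,\sigma^2)$, $\sigma>0$, and*

$$\Delta y_t=\kappa(L)\varepsilon_t,\quad t\in\mathbb Z,\qquad \kappa(z)=(1-z)\Psi(z),\qquad \Psi(z)=\psi(z)c(z),$$

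*with $\psi\in\mathcal G$. The power series $c$ has real coefficients and $c(0)=1$. It is analytic on $|z|\le r$ and satisfies $1/C_0\le|c(z)|\le C_0$ there.*

The constants $r>1$ and $C_0\ge1$ are fixed, but the forecaster need not know them. Since $1=\psi_0\ge\psi_1\ge\dots\ge0$, the coefficients of $\kappa$ are absolutely summable. The increments are therefore stationary, while $\{y_t\}$ may or may not be.

The beta distribution with parameters $d$ and $1-d$ gives $\psi(z)=(1-z)^{-d}$, and point masses at 0 and 1 give $d=0$ and $d=1$. Hence every Gaussian ARFIMA process with $0\le d\le1$ and a stable, invertible ARMA part is covered for suitable $r$ and $C_0$. We use the version with stationary increments, not the truncated type II process. We say that $\psi$ has memory parameter $d$ if, for some $C_1$,

$$1/C_1\le(1-v)^d\,\psi(v)\le C_1,\qquad 0\le v<1.\tag{2}$$

A member of $\mathcal G$ need not have a memory parameter.

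The one-step error of exponential smoothing with discount factor $\theta\in[0,1]$ is $e_\theta(L)y_t$, where

$$e_\theta(z)=\frac{1-z}{1-\theta z}.$$

The following facts belong to the classical theory of Stieltjes functions; see Schilling, Song and Vondraček (2012), and Inoue (2000) for their use in prediction theory.

**Proposition 1** *(a) $\psi\in\mathcal G$ if and only if $1/\psi=\int e_\theta\,\nu^*(d\theta)$ for a probability measure $\nu^*$ on $[0,1]$.*

*(b) On the unit circle without $z=1$, the positive multiples of the functions $|(1-z)\psi|^2$, $\psi\in\mathcal G$, are exactly the functions $\int|e_\rho|^2\,\tau(d\rho)$ with $\tau$ a finite nonzero measure on $[0,1]$.*

PROOF See Appendix.

By (a), the optimal one-step forecast of a pure aggregate is a mixture of exponential smoothers. By (b), aggregation of units with independent shocks is also covered. So are sums of independent fractional noises of orders in $[0,1]$, and fractional noise observed with white measurement error.

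We observe $y_1,\dots,y_T$. As the level of the series is unknown, a *forecast* means a level-equivariant one: $\widehat y_{T+h}-y_T$ is a measurable function of $\Delta y_2,\dots,\Delta y_T$. The FI and AR forecasts of Hassler and Pohle (2019) are of this kind. Put

$$\sigma_h^2=\sigma^2\sum_{j<h}\Psi_j^2,\qquad \omega_h^2=\sigma^2\Big(\sum_{j<h}\Psi_j\Big)^2 .$$

These are the variance and the long-run variance of the $h$-step errors made with full knowledge of the model and of all past shocks. We measure a forecast by its excess MSE

$$\mathcal E(\widehat y_{T+h})=\mathrm E(y_{T+h}-\widehat y_{T+h})^2-\sigma_h^2 .$$

The same realization is used for estimation and for forecasting. The horizon may depend on $T$, subject to $1\le h\le T^\alpha$ for a fixed $\alpha\in(0,1)$. Finally, let

$$k^*=\frac{\log^2(T/h)}{2\pi^2}.$$

## 3 Forecasting without the memory parameter

With $\Lambda=\log T$, set

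$$N=T\Lambda^{-3/2},\qquad a=6\log\Lambda,\qquad p=\lceil\Lambda^{3/2}\rceil,\qquad \ell=\lceil T\Lambda^{-1/4}\rceil .$$

Define a grid of discount factors by

$$\theta_j=\frac{1-s_j}{1+s_j},\qquad s_j=\frac{e^{u_j}}N,\qquad u_j=\sqrt{a^2+2\pi^2j}-a,\qquad j=0,1,\dots,\tag{3}$$

and let $J$ be the number of indices with $s_j<1$. Then $J\sim\Lambda^2/(2\pi^2)$. Exponentially clustered points go back to Newman (1964). The square-root spacing is familiar from sharp results in rational approximation; see Ganelius (1979) and Trefethen, Nakatsukasa and Weideman (2021).

For $t=\ell+1,\dots,T-h$, regress $y_{t+h}-y_t$ by least squares, without intercept, on

$$\Delta y_{t-i}\quad(0\le i<p)\qquad\text{and}\qquad \sum_{i=0}^{\ell-1}\theta_j^{\,i}\,\Delta y_{t-i}\quad(0\le j<J).\tag{4}$$

The second group consists of the errors of exponential smoothers started $\ell$ periods earlier. Evaluate the fitted equation at $t=T$. To guard against a nearly singular design, truncate the result at $\pm T^2\max_{2\le t\le T}|\Delta y_t|$. Adding $y_T$ gives the forecast.

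This is a forecast combination by regression in the sense of Granger and Ramanathan (1984), and we call it combined exponential smoothing [CES]. Its filters depend on nothing but $T$.

**Proposition 2** *Let Assumption 1 hold, let $h\le T^\alpha$, and let $T\to\infty$.*

*(a) Uniformly over all processes satisfying Assumption 1,*

$$\mathcal E(\widehat y^{\,CES}_{T+h})\le(1+o(1))\,h\sigma_h^2\,\frac{k^*}{T}.$$

*(b) The bound*

$$\mathcal E(\widehat y^{\,CES}_{T+h})\le\big\{\omega_h^2+o(\omega_h^2+\sigma^2)\big\}\,\frac{k^*}{T}$$

*holds uniformly over all these processes if $\log h=o(\log T)$. For general $h\le T^\alpha$ it holds uniformly over those satisfying (2) with given $d\in(0,1]$ and $C_1$.*

PROOF See Appendix.

The bound charges $\omega_h^2/T$ for each of $k^*$ parameters. To first order, $k^*$ counts the smoothers whose memory $1/s_j$ exceeds the horizon. Nothing special happens at the border of nonstationarity.

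## 4 Forecasting with a known memory parameter

We now give a competitor far more information than an estimate of $d$. Fix $\psi^0\in\mathcal G$, $c$ and $\sigma$ as in Assumption 1. Let $\mathcal U_T$ consist of the processes with the same $c$ and $\sigma$ and with

$$\psi\in\mathcal G,\qquad \sup_{|z|<1}\left|\frac{\psi(z)}{\psi^0(z)}-1\right|\le\frac1{\log^2T}.$$

If $\psi^0$ has memory parameter $d$, so does every member of $\mathcal U_T$. A forecaster who knows $\mathcal U_T$ therefore knows $d$, the factor $c$ and the innovation variance exactly, and the whole spectrum up to a vanishing relative error. The next proposition is our main result.

**Proposition 3** *Let $h\le T^\alpha$ and $T\to\infty$. Infima are taken over all level-equivariant forecasts.*

*(a) Let $\omega_h^2$ refer to $\psi^0c$, and consider horizons with $\omega_h^2\neq0$. Then*

$$\inf_{\widehat y}\ \sup_{\mathcal U_T}\ \mathcal E(\widehat y_{T+h})\ \ge\ (1+o(1))\,\omega_h^2\,\frac{\log^2(T/h)}{2\pi^2T}.$$

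*If $\psi^0$ has a memory parameter $d\in(0,1]$, or if $\log h=o(\log T)$, then equality holds and CES attains the bound.*

*(b) With the supremum taken over all processes satisfying Assumption 1,*

$$\inf_{\widehat y}\ \sup\ \frac{\mathcal E(\widehat y_{T+h})}{\sigma_h^2}\ =\ (1+o(1))\,\frac{h\log^2(T/h)}{2\pi^2T},$$

*and CES attains this value.*

PROOF See Appendix.

The condition $\omega_h^2\ne0$ excludes at most finitely many horizons, by Lemma 1(c) in the Appendix. It always holds for $h=1$, and it holds for all $h$ if $c$ has nonnegative coefficients. Around fractional noise with $0<d\le1$, the local minimax error for $h\to\infty$ is

$$(1+o(1))\,\frac{\sigma^2h^{2d}}{\Gamma^2(1+d)}\,\frac{\log^2(T/h)}{2\pi^2T}.$$

The proof shows why $d$ is of so little help. Among aggregates with the same $d$ there remain about $k^*$ directions that affect the forecast and must be learned from the data.

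This is a worst-case statement. If the data are exactly ARFIMA, a correctly specified model achieves order $1/T$ at fixed horizons. By part (a), no method keeps that advantage throughout the shrinking neighborhood $\mathcal U_T$.

## 5 Comparison with fractional differencing

One may ask whether a fractional difference followed by a moderately long autoregression is flexible enough to do as well. It is not, even if its parameters are chosen with knowledge of the process.

**Proposition 4** *Fix $d_0\in(0,1]$. For an integer $p\geq 1$ consider Assumption 1 with $c=1$ and*

$$\psi(z)=1-p^{-d_0}+p^{-d_0}(1-z)^{-d_0},$$

*which has memory parameter $d_0$. There is a constant $C$, depending only on $d_0$, with the following property. For all large $p$, all $d\in[0,1]$ and all nonrandom polynomials $q$ of degree at most $p$ with $q(0)=1$, the one-step errors $q(L)\Delta^dy_t$ have variance at least $\sigma^2\{1+1/(Cp)\}$.*

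PROOF See Appendix.

Here the variance is $\sigma^2$ times the sum of the squared coefficients of $q(z)(1-z)^d\psi(z)$, which may be infinite. Hassler and Pohle (2019) allow a number of lags of order $T^{1/4}$. The worst-case approximation error of such filters is then of order at least $T^{-1/4}$, whereas the total one-step excess error of CES is $O(\log^2T/T)$.

## 6 Concluding remarks

For Gaussian aggregates and horizons up to $T^\alpha$, we have determined the first-order minimax cost of not knowing the form of long memory. A regression on filters chosen a priori attains it. Under the conditions of Proposition 3(a), exact knowledge of $d$ does not reduce it. This supports the conclusion of Hassler and Pohle (2019) that the strength of the memory need not be estimated. It also shows what should replace a single fixed filter as the sample grows.

The results are asymptotic, and the remainders vanish only at logarithmic rates. The constants in Section 3 were chosen for the proofs and are not recommendations for small samples. Non-Gaussian innovations, type II initialization, structural change and horizons proportional to $T$ are left for future research.

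## Appendix

By scale equivariance we take $\sigma=1$. We use the following conventions.

- For $z=e^{i\lambda}$, $\int f$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}f\,d\lambda$. The corresponding $L^2$ and supremum norms are $\|f\|$ and $\|f\|_\infty$.
- For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm.
- $f^{[m]}$ is the part of the power series $f$ with powers below $m$. We put $S_m=\psi^{[m]}(1)$ and $H=\sum_{j<h}|\Psi_j|$, so that $\omega_h^2\le H^2\le h\sigma_h^2$.
- $T$ is large, and *negligible* means $O(T^{-m})$ for every $m$. Unless stated otherwise, constants and remainders depend only on $r,C_0,\alpha$, and on $d,C_1,\gamma$ where these appear.

We decompose $y_{t+h}-y_t=m_t+v_t$. Here $v_t=\Psi^{[h]}(L)\varepsilon_{t+h}$, and $m_t$ is linear in $\varepsilon_t,\varepsilon_{t-1},\dots$. A forecast $y_T+\widehat m$ then has $\mathcal E=\mathrm E(\widehat m-m_T)^2$.

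To $\theta\in[0,1]$ we attach $s=(1-\theta)/(1+\theta)$, so that $s\le1-\theta\le2s$. The variable $\zeta=(1-z)/(1+z)$ is purely imaginary on the circle. With $x=|\zeta|^2=\tan^2(\lambda/2)$,

$$e_\theta=\frac{(1+s)\zeta}{\zeta+s},\qquad |e_\theta|^2=\frac{(1+s)^2x}{x+s^2}\le4,\qquad |1-\theta z|\ge\max\{s,|\lambda|/\pi\}.\tag{5}$$

Four standard facts will be used.

**(F1)** An $A$-Lipschitz function of a standard normal vector differs from its median by more than $t$ with probability at most $2e^{-t^2/(2A^2)}$ (Ledoux, 2001).

**(F2)** A polynomial $Q$ of degree at most four in jointly Gaussian variables satisfies $(\mathrm EQ^2)^{1/2}\le C\,\mathrm E|Q|$ with an absolute constant (Janson, 1997).

**(F3)** Restricting the Fourier series of a $\mathbb C^k$-valued function to an interval of indices increases its $L^4$ norm by at most an absolute factor. This is the theorem of M. Riesz with its Hilbert space valued extension (Grafakos, 2014).

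**(F4)** Let $X\sim N(0,I_k)$. Let $F\in\mathbb R^k$ be a function of $X$ and of variables independent of $X$. Suppose that $F$ is locally Lipschitz in $X$, and that $F$ and its Jacobian $\nabla F$ in $X$ are square integrable. Then $\mathrm E(X'F-\operatorname{tr}\nabla F)^2\le\mathrm E|F|^2+\mathrm E|\nabla F|^2$ (Nualart, 2006, Section 1.3). Since $|\operatorname{tr}\nabla F|\le\sqrt k\,|\nabla F|$, this gives

$$\{\mathrm E(X'F)^2\}^{1/2}\le\{\mathrm E|F|^2\}^{1/2}+2\{k\,\mathrm E|\nabla F|^2\}^{1/2}.\tag{6}$$

### Proof of Proposition 1

(a) Put $\psi^*=1/\{(1-z)\psi\}$. The claim is that $\psi\in\mathcal G$ if and only if $\psi^*\in\mathcal G$. As $\psi^{**}=\psi$, one direction suffices.

Let $\nu$ have $n$ atoms, all in $(0,1)$, and put $F(t)=\int(t-\rho)^{-1}\nu(d\rho)$. Then $\psi(1/t)=tF(t)$ and $\psi^*(1/t)=tF^*(t)$, where $F^*(t)=1/\{t(t-1)F(t)\}$. The $n-1$ zeros of $F$ lie between its poles, and $F'<0$ there. Moreover, $F(0)<0<F(1)$. Thus $F^*$ has only simple poles, all in $[0,1]$ and with positive residues. The residues sum to one because $F^*(t)\sim1/t$ at infinity. Hence $\psi^*\in\mathcal G$. A general $\nu$ is a weak limit of such measures, and we pass to a subsequence along which $\nu^*$ converges.

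(b) We have $(1-z)\psi=\int e_\rho\,\nu(d\rho)$. Its squared modulus has the stated form because

$$\operatorname{Re}\left\{\frac{\zeta}{\zeta+s}\,\overline{\left(\frac{\zeta}{\zeta+s'}\right)}\right\}=\frac{s}{s+s'}\,\frac{x}{x+s^2}+\frac{s'}{s+s'}\,\frac{x}{x+s'^2},$$

where both weights are read as $1/2$ if $s=s'=0$.

Conversely, let $\tau$ have finitely many atoms in $(0,1)$, corresponding to $s_1<\dots<s_n$. Then $\int|e_\rho|^2\tau(d\rho)$ is a positive multiple of

$$\frac{x\prod_{i<n}(x+t_i^2)}{\prod_{i\le n}(x+s_i^2)}=\left|\frac{\zeta\prod_{i<n}(\zeta+t_i)}{\prod_{i\le n}(\zeta+s_i)}\right|^2,\qquad s_i<t_i<s_{i+1}.$$

By interlacing, the function inside the modulus is a positive combination of the $\zeta/(\zeta+s_i)$. It is therefore a positive multiple of some $(1-z)\psi$. The general case follows by weak limits. The multiples stay bounded away from zero and infinity because $1\le2\psi(-1)\le2$. ∎

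### Auxiliary results

**Lemma 1** *Let Assumption 1 hold, $w=|(1-z)\psi|^2$ and $0<|\lambda|<\pi$.*

*(a) $|\psi|\ge1/2$ and $|\psi|\int|e_\theta|\,\nu^*(d\theta)\le\sqrt2$.*

*(b) The function $w$ is nondecreasing in $|\lambda|$, while $w/x$ and $|\psi|$ are nonincreasing. For each $\lambda_0\in(0,\pi)$ there are $\rho\in[0,1]$ and $A>0$ such that $w\ge A|e_\rho|^2$, with equality at $\pm\lambda_0$.*

*(c) For all $h\ge1$,*

$$|\Psi^{[h]}(1)-c(1)S_h|\le CS_h/h,\qquad H\asymp S_h\asymp\psi(1-1/h),\qquad H^2\le C(1+\omega_h^2),$$

*and $|\Psi^{[h]}(e^{i\lambda})|\le CS_{\lceil1/|\lambda|\rceil}$.*

PROOF (a) Use Proposition 1(a) and (5). For fixed $z$, all $e_\theta(z)$ lie in one closed quadrant. The modulus of their average is therefore at least $1/\sqrt2$ times the average of their moduli.

(b) The monotonicity statements follow from Proposition 1(b) and (5). Write $w=x\int(x+s^2)^{-1}\tilde\tau(ds)$ with $\tilde\tau$ on $[0,1]$. Let $Q$ be the probability measure proportional to $(x_0+s^2)^{-1}\tilde\tau(ds)$, and define $\bar s\in[0,1]$ by $(x_0+\bar s^2)^{-1}=\int(x_0+s^2)^{-1}dQ$. Jensen's inequality gives

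$$\frac{w(\lambda)/x}{w(\lambda_0)/x_0}=\int\frac{x_0+s^2}{x+s^2}\,dQ\ \ge\ \left(\int\frac{x+s^2}{x_0+s^2}\,dQ\right)^{-1}=\frac{x_0+\bar s^2}{x+\bar s^2}.$$

Take $\rho=(1-\bar s)/(1+\bar s)$.

(c) We have $\Psi^{[h]}=\sum_{i<h}c_iz^i\psi^{[h-i]}$ and $|c_i|\le C_0r^{-i}$. Since $\psi_j$ decreases, $(1-i/h)S_h\le S_{h-i}\le S_h\le h$. This gives the first inequality and $H\le CS_h$. It follows that $S_h\le C(1+|\Psi^{[h]}(1)|)\le CH$. Summing over blocks of length $h$ gives $S_h/e\le\psi(1-1/h)\le2S_h$. Finally, with $n=\lceil1/|\lambda|\rceil$, summation by parts yields $|\psi^{[m]}(z)|\le S_n+\pi\psi_n/|\lambda|\le CS_n$ for every $m$. ∎

The grid (3) places one unit of the measure $n(dv)=\pi^{-2}(v+a)\,dv$ between consecutive points $u_j$. Consequently,

$$u_{j+1}-u_j\le\pi\sqrt2,\qquad \sum_{j\ge0}e^{-u_j/2}\le C(1+a),\qquad \#\{j:v\le u_j\le v+1\}\le C(1+a+v)\quad(v\ge0).\tag{7}$$

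**Lemma 2** *(a) For the grid of Section 3, the function*

$$B(z)=z^{\lfloor p/2\rfloor}\prod_{j<J}\frac{z-\theta_j}{1-\theta_jz}$$

*satisfies $B(\theta)^2\le C/(\Lambda Ns)$ whenever $1/N\le s\le1$.*

*(b) For the grid (3) with $a=0$ and any $N>1$, and for every $j$ with $s_j<1$,*

$$\prod_{i\ne j,\ s_i<1}\left(\frac{\theta_j-\theta_i}{1-\theta_i\theta_j}\right)^2\ge\frac1{CNs_j}.$$

PROOF Let $g(v)=-\log\tanh(|v|/2)=2\sum_{m\text{ odd}}e^{-m|v|}/m$. This function decreases in $|v|$ and has integral $\pi^2/2$ over $\mathbb R$. It satisfies $g(v+t)\le e^{-t}g(v)$ for $v>0$ and $t\ge0$. With $u=\log(Ns)$,

$$\left|\frac{\theta-\theta_j}{1-\theta\theta_j}\right|=\frac{|s-s_j|}{s+s_j}=e^{-g(u-u_j)},\qquad \theta=e^{-g(\log N-u)}.$$

(a) We may assume $B(\theta)\ne0$. By (7),

$$\sum_{j\ge J}g(u_j-u)\le C\Lambda\,g(\log N-u)\le\lfloor p/2\rfloor\,g(\log N-u).$$

Hence $-\log|B(\theta)|\ge\sum_{j\ge0}g(u-u_j)$. If $u_i\le u<u_{i+1}$, monotonicity bounds this sum from below by

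$$\int_0^\infty g(u-v)\,n(dv)-\int_{u_i}^{u_{i+1}}g(u-v)\,n(dv).$$

The first integral is at least $u/2+a/4$. The second integrates $g$ against a probability density bounded by $\Lambda$, so it is at most $\log\Lambda+C$. As $a=6\log\Lambda$, we obtain $-2\log|B(\theta)|\ge u+\log\Lambda-C$.

(b) Monotonicity gives $\sum_{i\ne j}g(u_j-u_i)\le\pi^{-2}\int_0^\infty g(u_j-v)\,v\,dv\le u_j/2+C$. ∎

For a finite nonempty list $\Theta=(\vartheta_1,\dots,\vartheta_m)$ of points of $[0,1)$, repetitions allowed, put

$$V_\Theta=\left\{\frac{Q(z)}{\prod_i(1-\vartheta_iz)}:\deg Q<m\right\},\qquad P_\Theta=\sum_iP_{\vartheta_i},\qquad P_\theta(\lambda)=\frac{1-\theta^2}{|1-\theta z|^2},\qquad D_\Theta=P_\Theta(0).$$

We have $\int P_\theta=1$ and, by (5),

$$P_\theta(\lambda)\le\min\{1/s,\ Cs/\lambda^2,\ 2\pi/|\lambda|\}.\tag{8}$$

The Takenaka–Malmquist functions

$$\frac{\sqrt{1-\vartheta_i^2}}{1-\vartheta_iz}\prod_{j<i}\frac{z-\vartheta_j}{1-\vartheta_jz},\qquad i=1,\dots,m,\tag{9}$$

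form an orthonormal basis of $V_\Theta$. Thus $|f|^2\le P_\Theta\|f\|^2\le D_\Theta\|f\|^2$ for $f\in V_\Theta$. The role of $P_\Theta$ in variance calculations is known from system identification (Ninness, Hjalmarsson and Gustafsson, 1999). The next lemma shows that weighting by the spectrum of an aggregate changes this bound very little.

**Lemma 3** *Let $f\in V_\Theta$ have complex coefficients. If $c=1$, then*

$$|\kappa f|^2\le\min\{8D_\Theta,\ P_\Theta+2\pi/|\lambda|\}\,\|\kappa f\|^2 .$$

*For general $c$ the same holds with an additional factor $1+o(1)$ and with $D_\Theta+p$ and $P_\Theta+p$ in place of $D_\Theta$ and $P_\Theta$. In both cases $\|f\|\le CD_\Theta\|\kappa f\|$.*

PROOF Let $c=1$ and $D=D_\Theta\ge1$. Given $\lambda_0$, take $\rho$ and $A$ from Lemma 1(b). If $\rho<1$, then $e_\rho f$ belongs to the space obtained by appending $\rho$ to $\Theta$. At $\lambda_0$ we therefore have

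$$w|f|^2=A|e_\rho f|^2\le(P_\Theta+P_\rho)\,A\|e_\rho f\|^2\le(P_\Theta+2\pi/|\lambda_0|)\,\|\kappa f\|^2 .$$

If $\rho=1$, then $e_\rho=1$ and the same conclusion holds. For $|\lambda_0|\ge1/D$ the factor is at most $8D$.

The arc $|\lambda|<1/D$ carries at most the fraction $1/\pi$ of $\|f\|^2$. By monotonicity, $\|\kappa f\|^2\ge w(1/D)\|f\|^2/2$. This gives $w|f|^2\le2D\|\kappa f\|^2$ on that arc. It also gives the last assertion, because $w(1/D)\ge1/(CD^2)$ by Lemma 1(a) and $|c|\ge1/C_0$.

For general $c$, apply the first bound to $c^{[p]}f$, with $p$ zeros appended to $\Theta$, and use $\|c^{[p]}/c-1\|_\infty\le Cr^{-p}$. ∎

Now let $\Theta$ consist of $\theta_0,\dots,\theta_{J-1}$ from Section 3 and $p$ zeros. Let $V$ be the set of members of $V_\Theta$ with real coefficients. In terms of $\varepsilon_t$, the transfer functions of the regressors (4) span

$$W=\{\kappa f^{[\ell]}:f\in V\}.$$

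Let $\phi$ be a column vector holding an orthonormal basis of $W$, and put $K=|\phi|^2$ and $X_t=\phi(L)\varepsilon_t$. Let $b_t=b(L)\varepsilon_t$ be the residual from the population projection of $m_t$ on $X_t$. Put

$$\delta=\Lambda^{-3/2}\log^2\Lambda,\qquad \lambda_h=1/(h\Lambda).$$

**Lemma 4** *The space $W$ has dimension $k=J+p\le C\Lambda^2$. Moreover:*

*(a) $\|K\|_\infty\le CN\log\Lambda\le C\delta T$, $\ \|K\|^2\le C\delta T$, $\ K\le C(p+\Lambda/|\lambda|)$, and*

$$\int K\,\mathbf 1_{\{|\lambda|\le\lambda_h\}}\le k^*+o(\Lambda^2).$$

*(b) $\|b\|^2\le CH^2/N$ and $\|b\|_\infty^2\le CH^2\log\Lambda$.*

PROOF We first dispose of the truncation at $\ell$ and then prove the two parts.

Step 1) By (7), $D_\Theta=p+\sum_{j<J}1/s_j\le CN\log\Lambda$. On $|z|=1+1/(2N)$, every $\theta\in\Theta$ satisfies $|1-\theta z|\ge(1-\theta)/2$. Hence

$$\left|\frac{z-\theta}{1-\theta z}\right|^2=1+\frac{(|z|^2-1)(1-\theta^2)}{|1-\theta z|^2}\le1+\frac C{Ns}.$$

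The functions (9) are thus bounded on this circle by $C\sqrt N\exp(CD_\Theta/N)\le T$. Since $\ell/N\ge\Lambda^{5/4}$, Cauchy's estimates and Lemma 3 show that

$$\|\kappa f-\kappa f^{[\ell]}\|_\infty\big/\|\kappa f\|\quad\text{is negligible, uniformly in } 0\neq f\in V_\Theta.\tag{10}$$

In particular, $\dim W=k$.

Step 2) $K(\lambda)$ is the maximum of $|f(z)|^2/\|f\|^2$ over the complex span of $W$. Lemma 3 and (10) give

$$K\le(1+o(1))\big(P_\Theta+p+\min\{CN\log\Lambda,\ 2\pi/|\lambda|\}\big).$$

The first three bounds in (a) follow from (7), (8) and $\|P_\theta\|\le s^{-1/2}$.

For the fourth, each $j$ with $s_j\le\lambda_h$ contributes at most one to the integral of $P_\Theta$. There are at most $1+\{\log(N\lambda_h)+a\}^2/(2\pi^2)=k^*+o(\Lambda^2)$ such indices. The other indices contribute at most $\sum_{s_j>\lambda_h}\lambda_h/s_j=O(\Lambda)$. The remaining terms contribute $O(p+\Lambda)$.

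Step 3) We construct $F\in V$ such that

$$\kappa F=1+\eta,\qquad F(0)=1,\qquad \|\eta\|_\infty\le C,\qquad \|\eta\|^2\le C/N.\tag{11}$$

For $\theta>\theta_0$ put $\eta_\theta(z)=(\theta_0-\theta)z/(1-\theta_0z)$. For $\theta\le\theta_0$ take the largest $j<J$ with $s_j\le s$, so that $s\le Cs_j$, and put

$$\eta_\theta(z)=-B(\theta)\,(1-\theta\theta_j)\,\frac{zB(z)}{z-\theta_j}.$$

In all cases $\eta_\theta(0)=0$. Moreover, either $\eta_\theta(1/\theta)=-1$, or $\theta\in\Theta$ and $\eta_\theta=0$; here we use $B(1/\theta)=1/B(\theta)$. Hence $F_\theta=(1+\eta_\theta)/(1-\theta z)$ is a polynomial of degree below $J+\lfloor p/2\rfloor$ divided by $\prod_{j<J}(1-\theta_jz)$.

By (5) and Lemma 2(a), every $\theta\in[0,1]$ satisfies

$$|\eta_\theta|^2\le\bar\eta^2:=\frac{C}{(1+N|\lambda|)^2}+\frac{C}{\Lambda(1+N|\lambda|)},\qquad\text{and}\qquad\int\bar\eta^2\le\frac CN .$$

Put $\bar F=\int F_\theta\,\nu^*(d\theta)$. By Proposition 1(a) and Lemma 1(a),

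$$|(1-z)\psi\bar F-1|=\left|\psi\int e_\theta\eta_\theta\,\nu^*(d\theta)\right|\le\sqrt2\,\bar\eta .$$

Let $F$ be $\bar F$ times the Taylor polynomial of $1/c$ of degree $\lfloor p/2\rfloor$. The error of that polynomial is negligible, and (11) follows.

Step 4) Let $G=[1/\{(1-z)F\}]^{[h]}$, and define $f_0$ by

$$\frac{1-z^h}{1-z}-z^hf_0=GF .$$

Since $GF=(1-z)^{-1}+O(z^h)$, a comparison of degrees shows that $f_0\in V$. The error $y_{t+h}-y_t-f_0(L)\Delta y_t$ has the transfer function $G(1+\eta)$ in terms of $\varepsilon_{t+h}$. Its first $h$ coefficients are those of $\Psi$, so we may write

$$G+G\eta=\Psi^{[h]}+z^hb_0 .$$

Let $\|G\|_1$ be the sum of the absolute coefficients of $G$. The first $h$ coefficients of this identity give $\|G\|_1\le H+\|G\|_1\sqrt h\,\|\eta\|$. As $h/N\to0$, we get $\|G\|_1\le2H$. The remaining coefficients give $\|b_0\|\le\|G\eta\|\le CH/\sqrt N$. The identity also gives $\|b_0\|_\infty\le CH$.

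Since $\|\kappa f_0\|\le Ch$, (10) shows that $b_1=b_0+\kappa(f_0-f_0^{[\ell]})$ obeys the same two bounds. Now $b$ is $b_1$ minus its projection on $W$. That projection is bounded pointwise by $\sqrt K\,\|b_1\|$. This proves (b). ∎

### Proof of Proposition 2

Sums over $t$ run over the $n=T-h-\ell\sim T$ observations of the regression. Put

$$\xi_t=v_t+b_t,\qquad \widehat\Gamma=\frac1n\sum X_tX_t',\qquad M=\frac1n\sum X_t\xi_t,\qquad I_h=\int K\,|\Psi^{[h]}|^2\le kH^2 .$$

If $\widehat\Gamma$ is invertible, the untruncated forecast of $y_{T+h}-y_T$ differs from $m_T$ by $X_T'\widehat\Gamma^{-1}M-b_T$. In four steps we show that

$$T\,\mathcal E(\widehat y^{\,CES}_{T+h})\le I_h+o(H^2\Lambda^2).\tag{12}$$

The fifth step evaluates $I_h$.

Step 1) Let $q_t$ be $v_t$ or $b_t$. Then $\mathrm EX_tq_t=0$, and Gaussianity gives

$$\mathrm E\Big|\sum X_tq_t\Big|^2=\sum_{t,t'}\big\{\mathrm E(X_t'X_{t'})\,\mathrm E(q_tq_{t'})+\mathrm E(X_tq_{t'})'\,\mathrm E(X_{t'}q_t)\big\}.$$

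For $q=v$ the second product vanishes, because $\mathrm EX_tv_{t'}=0$ for $t\le t'$. The autocovariances of $v_t$ vanish from lag $h$ on and have absolute sum at most $H^2$. The total is therefore $nI_h+O(khH^2)$.

For $q=b$ the first products sum to $n$ times the integral of $K$ against a Fejér mean of $|b|^2$. By the Cauchy–Schwarz inequality and Parseval's identity, the second products sum to at most $n\int K|b|^2$. The total is at most $2n\|K\|_\infty\|b\|^2\le CnH^2\log\Lambda$. Consequently,

$$T\,\mathrm E|M|^2\le I_h+o(H^2\Lambda^2)\le CH^2\Lambda^2.\tag{13}$$

Step 2) Let $\Gamma_j=\mathrm EX_jX_0'$. By Parseval's identity, $\sum_j|\Gamma_j|^2=\sum_j(\operatorname{tr}\Gamma_j)^2=\|K\|^2$. The Gaussian fourth moment formula then yields

$$\mathrm E|\widehat\Gamma-I_k|^2\le2\|K\|^2/n\le C\delta .$$

The square root of the smallest eigenvalue of $\widehat\Gamma$ is the minimum over unit vectors $e$ of $\{n^{-1}\sum(e'X_t)^2\}^{1/2}$. It is a Lipschitz function of the innovations with constant $(\|K\|_\infty/n)^{1/2}\le C\sqrt\delta$, and its median tends to one. By (F1), the smallest eigenvalue is below $1/2$ with probability at most $2e^{-1/(C\delta)}$. This is negligible because $\delta\Lambda\to0$.

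Step 3) Let $\chi(t)=1/\max\{t,1/2\}$ and $F=\chi(\widehat\Gamma)M$. The function $\chi$ is bounded by 2 and is 4-Lipschitz, also as a function of symmetric matrices in the Frobenius norm. By (F2) and Step 2,

$$\mathrm E|F-M|^2\le C\delta\,\mathrm E|M|^2 .$$

We apply (6) with $X=X_T$. Up to terms independent of $X_T$, the vector $X_t$ equals $\Gamma_{t-T}X_T$ and $\xi_t$ equals $g_t'X_T$, where $g_t=\mathrm EX_T\xi_t$. For nonrandom numbers $a_t$,

$$\mathrm E\Big|\sum a_tX_t\Big|^2=\int K\,\Big|\sum a_tz^t\Big|^2\le\|K\|_\infty\sum a_t^2 .\tag{14}$$

Applying (14) to each entry of $\Gamma_{t-T}$ gives

$$\mathrm E|\nabla\widehat\Gamma|^2\le4\|K\|_\infty\|K\|^2/n^2\le C\delta^2 .$$

Next, $n\nabla M=\sum\Gamma_{t-T}\xi_t+\sum X_tg_t'$. Let $f_\xi=|\Psi^{[h]}+z^hb|^2$, which is at most $CH^2\log\Lambda$ by Lemma 4(b). The first sum has mean square at most $\|f_\xi\|_\infty\|K\|^2$. The $g_t$ are Fourier coefficients of a vector function with squared modulus $Kf_\xi$. By the identity in (14), the Cauchy–Schwarz inequality and (F3), the second sum has mean square

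$$\int K\,\Big|\sum g_tz^t\Big|^2\le C\|K\|\,\|Kf_\xi\|\le C\|f_\xi\|_\infty\|K\|^2 .$$

Thus $\mathrm E|\nabla M|^2\le C\delta H^2\log\Lambda/T$. We have $|\nabla F|\le4|\nabla\widehat\Gamma|\,|M|+2|\nabla M|$. Together with (F2) and (13), this gives

$$Tk\,\mathrm E|\nabla F|^2\le CH^2\Lambda^2\,(k\delta^2+\delta\log\Lambda)=o(H^2\Lambda^2).$$

Also, $T\,\mathrm Eb_T^2\le CH^2\Lambda^{3/2}$. Inequality (6) now shows that

$$T\,\mathrm E(X_T'F-b_T)^2\le I_h+o(H^2\Lambda^2).$$

Step 4) Let $\bar m=T^2\max_t|\Delta y_t|$ be the truncation level. Given the past, each $\Delta y_t$ is normal with unit variance. Hence $\bar m\le T^2$ has probability at most $0.7^{T-1}$. The variable $m_T$ is centered normal with standard deviation at most $Ch$. So $|m_T|>\bar m$ has negligible probability.

Outside this event and the one from Step 2, we have $F=\widehat\Gamma^{-1}M$, and truncation can only reduce the distance to $m_T$. On the two exceptional events that distance is at most $\bar m+|m_T|$, whose fourth moment is polynomial in $T$. Their contribution is negligible, and (12) follows.

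Step 5) For $|\lambda|\le\lambda_h$ we have $|\Psi^{[h]}(z)-\Psi^{[h]}(1)|\le H/\Lambda$. Elsewhere we use $K\le C(p+\Lambda/|\lambda|)$. The term with $p$ contributes $O(pH^2)$, and the rest of the range $\lambda_h<|\lambda|\le1/h$ contributes $O(H^2\Lambda\log\Lambda)$. Lemma 4(a) therefore gives

$$I_h\le\omega_h^2k^*+o(H^2\Lambda^2)+C\Lambda R_h,\qquad R_h=\int_{1/h}^\pi|\Psi^{[h]}(e^{i\lambda})|^2\,\frac{d\lambda}\lambda .$$

Recall that $k^*\asymp\Lambda^2$. We always have $R_h\le\pi h\sigma_h^2$ and $\omega_h^2\le H^2\le h\sigma_h^2$. This proves (a).

If $\log h=o(\Lambda)$, then $R_h\le H^2\log(\pi h)=o(H^2\Lambda)$. Under (2) with $d>0$, Lemma 1(c) gives

$$R_h\le C\int_{1/h}^\pi\lambda^{-1-2d}\,d\lambda\le Ch^{2d}\le CH^2 .$$

Since $H^2\le C(1+\omega_h^2)$, this proves (b). ∎

### Proof of Proposition 3

Write $\Psi^0=\psi^0c$, and let $H$ and $\omega_h^2$ refer to $\Psi^0$. For a member $\Psi$ of $\mathcal U_T$, Lemma 1(c) shows that $\sum_{j<h}|\Psi_j|\le CH$. The $m$-th Taylor polynomial of a bounded analytic function is at most $C\log(2m)$ times its supremum. Applying this to $\Psi/\Psi^0-1$ gives

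$$\Psi^{[h]}(1)=(\Psi^0)^{[h]}(1)+O(H/\Lambda)\qquad\text{on }\mathcal U_T.\tag{15}$$

We construct a parametric family inside $\mathcal U_T$ and bound its Bayes risk. The argument is a van Trees inequality (Gill and Levit, 1995) with a data-dependent direction.

Step 1) Fix $\gamma\in(0,1-\alpha)$ and put $N_1=T^{1-\gamma}$. In this proof $\Theta=(\theta_0,\dots,\theta_k)$ consists of the points of the grid (3), with $a=0$ and $N_1$ in place of $N$, that satisfy $s_j<1/h$. Then

$$k=\frac{\log^2(N_1/h)}{2\pi^2}+O(1)\asymp\Lambda^2,\qquad D_\Theta\le CN_1 .$$

Let $w=|(1-z)\psi^0|^2$. Define $\lambda_j\in(0,\pi/2)$ by $\tan(\lambda_j/2)=s_j$, and put $A_j=1/|\psi^0(e^{i\lambda_j})|\le2$. Then $s_j/A_j\le\sqrt{w(\lambda_j)}\le2s_j/A_j$. We claim that

$$A_j\,|e_{\theta_j}\psi^0|\le2,\qquad w\ge\frac{s_j^2}{4A_j^2}\,|e_{\theta_j}|^2 .\tag{16}$$

For $|\lambda|\le\lambda_j$, the first bound follows from $w\le w(\lambda_j)$ and $|1-\theta_jz|\ge s_j$. For $|\lambda|\ge\lambda_j$, it follows from $|\psi^0|\le1/A_j$. The second bound follows from $w\ge w(\lambda_j)\min\{1,x/s_j^2\}$. All three inputs come from Lemma 1(b).

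Next we show that every $f=\sum_jt_j/(1-\theta_jz)\in V_\Theta$ satisfies

$$|t_j|\le CA_j\sqrt{N_1}\,\|(1-z)\psi^0f\|.\tag{17}$$

Append a second copy of $\theta_j$ to $\Theta$, and expand $e_{\theta_j}f$ in the basis (9). Only the last basis function has a double pole at $1/\theta_j$. Its coefficient is at most $\|e_{\theta_j}f\|$ in modulus. Comparing the double poles and using Lemma 2(b), we find

$$|t_j|\le\|e_{\theta_j}f\|\,\frac{(1-\theta_j^2)^{3/2}}{1-\theta_j}\prod_{i\ne j}\left|\frac{1-\theta_i\theta_j}{\theta_j-\theta_i}\right|\le Cs_j\sqrt{N_1}\,\|e_{\theta_j}f\| .$$

The second bound in (16) now gives (17).

Step 2) Choose a real basis $f_1,\dots,f_k$ of $\{f\in V_\Theta:f(0)=0\}$ such that the functions $(1-z)\psi^0f_i$ are orthonormal. Put $\mu_j=T^{-\gamma/3}A_j$ and $\varrho=\Lambda/\sqrt T$. For $\beta\in[-\varrho,\varrho]^k$ define

$$\frac1{\psi_\beta}=\frac{1-\sum_j\mu_j}{\psi^0}+\sum_{j=0}^k\mu_je_{\theta_j}+(1-z)\sum_{i=1}^k\beta_if_i .$$

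The last term equals $\sum_jt_je_{\theta_j}$ with $\sum_jt_j=0$. By (17), $|t_j|\le CA_j\Lambda^2T^{-\gamma/2}\le\mu_j$. The right-hand side is thus a probability mixture of the $e_\theta$, and $\psi_\beta\in\mathcal G$ by Proposition 1(a). By (16) and the maximum principle, $|\psi^0/\psi_\beta-1|\le C\Lambda^2T^{-\gamma/3}$ on the disc. Hence $\Psi_\beta=\psi_\beta c$ lies in $\mathcal U_T$.

Put $\kappa_\beta=(1-z)\Psi_\beta$. For the rest of this proof let $\phi_i=(1-z)\psi_\beta f_i$ and $K=\sum_i|\phi_i|^2$. All estimates below are uniform in $\beta$. We have $\phi_i(0)=0$ and

$$\partial_i\log|\kappa_\beta|^2=-(\phi_i+\bar\phi_i),$$

where $\partial_i=\partial/\partial\beta_i$. The Gram matrix of the $\phi_i$ is $I_k+o(1)$ in operator norm. Lemma 3 with $c=1$, together with (7), (8) and $s_j<1/h$, gives

$$\int K=(1+o(1))k,\qquad \|K\|_\infty\le CN_1,\qquad \int K\,\mathbf 1_{\{|\lambda|>1/(h\Lambda)\}}=O(\Lambda\log\Lambda).\tag{18}$$

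Define the statistics

$$Z_i=-(f_i/c)^{[T-1]}(L)\,\Delta y_T,\qquad i=1,\dots,k.$$

They are linear in the observed increments and do not depend on $\beta$. By (17) and $\theta_j\le1-1/N_1$, the omitted coefficients of $f_i/c$ have a negligible absolute sum. The transfer function of $Z_i$ in terms of $\varepsilon_T$ is therefore $-\phi_i$, up to a uniformly negligible error. In particular, $\Omega=\operatorname{Cov}_\beta Z=I_k+o(1)$ in operator norm.

Step 3) Give $\beta$ the prior density $\prod_i\varrho^{-1}\cos^2\{\pi\beta_i/(2\varrho)\}$. Let $U^0$ be the score of the prior and $U$ the score of the likelihood of $(\Delta y_2,\dots,\Delta y_T)$. Let $m_\beta$ be the conditional mean of $y_{T+h}-y_T$ given these data. Every forecast $y_T+\widehat m$ has

$$\mathcal E\ge\mathrm E_\beta(\widehat m-m_\beta)^2 .$$

We may assume that its Bayes risk is finite. For fixed data, integrate by parts in $\beta$. The prior vanishes on the boundary of the cube, so under the joint law of $\beta$ and the data

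$$\mathrm E\big\{(\widehat m-m_\beta)\,Z'(U+U^0)\big\}=\mathrm E\sum_iZ_i\,\partial_im_\beta .$$

The Cauchy–Schwarz inequality yields

$$\sup_{\mathcal U_T}\mathcal E\ \ge\ \frac{\big(\mathrm E\sum_iZ_i\,\partial_im_\beta\big)^2}{\mathrm E\{Z'(U+U^0)\}^2}.\tag{19}$$

Step 4) We evaluate the numerator. In terms of $\varepsilon_{T+h}$, the error $y_{T+h}-y_T-m_\beta$ has a transfer function of the form $\Psi_\beta^{[h]}+z^hb_\beta$. The conditional mean is at least as accurate as the population projection on the regressors (4). Hence $\|b_\beta\|^2\le CH^2/N$ by Lemma 4(b).

For every $\beta$ this error is uncorrelated with $Z_i$. Write that covariance as a spectral integral and differentiate with respect to $\beta_i$. Up to a negligible term, we obtain

$$\mathrm E_\beta(Z_i\,\partial_im_\beta)=\int(\phi_i+\bar\phi_i)\,\bar\phi_i\,\big(\bar z^h\Psi_\beta^{[h]}+b_\beta\big).$$

The integral of $\bar\phi_i^2\bar z^h\Psi_\beta^{[h]}$ vanishes, since it contains only negative powers of $z$. After summation over $i$, the terms with $b_\beta$ are at most

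$$2\|K\|\,\|b_\beta\|\le CH\sqrt{kN_1/N}=o(H).$$

For $|\lambda|\le1/(h\Lambda)$ we have $|\bar z^h\Psi_\beta^{[h]}(z)-\Psi_\beta^{[h]}(1)|\le CH/\Lambda$. With (15) and (18), this gives

$$\mathrm E_\beta\sum_iZ_i\,\partial_im_\beta=k\,\big\{(\Psi^0)^{[h]}(1)+o(H)\big\}.\tag{20}$$

Step 5) We bound the denominator. Let $\Sigma$ be the covariance matrix of the data, and let $\xi\sim N(0,I_{T-1})$ be the data multiplied by $\Sigma^{-1/2}$. Then

$$U_i=\tfrac12(\xi'Q_i\xi-\operatorname{tr}Q_i),\qquad Q_i=\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2}.$$

The transfer functions of the entries of $\xi$ form an orthonormal basis of $\{\kappa_\beta f:\deg f<T-1\}$. In this basis, $Q_i$ is the compression of multiplication by $-(\phi_i+\bar\phi_i)$. Its squared operator norm is therefore at most $4\|K\|_\infty\le CN_1$.

Let $K^\xi$ be the sum of the squared moduli of these basis functions. Lemma 3, applied to a list of $T-1$ zeros, gives $K^\xi\le CT$ everywhere and $K^\xi\le(1+o(1))T$ for $|\lambda|\ge\Lambda/T$. Since $\phi_i(0)=0$, we have $\frac12\int(\phi_i+\bar\phi_i)^2=\|\phi_i\|^2$. Bessel's inequality and (18) now give

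$$\mathrm E_\beta|U|^2=\frac12\sum_i|Q_i|^2\le\frac12\sum_i\int(\phi_i+\bar\phi_i)^2K^\xi\le(1+o(1))kT+CN_1\Lambda=(1+o(1))kT .$$

Write $Z=\Omega^{1/2}X$, where $X=O\xi$ and $O$ has $k$ orthonormal rows. The gradient of $U_i$ with respect to $X$ is $OQ_i\xi$, whose mean square is at most $CkN_1$. Apply (6) to $F=\Omega^{1/2}U$. As $k^3N_1=o(T)$, we obtain

$$\mathrm E_\beta(Z'U)^2\le(1+o(1))kT .$$

Finally, $\mathrm E(Z'U^0)^2\le C\,\mathrm E|U^0|^2\le Ck/\varrho^2=o(kT)$. The denominator of (19) is thus at most $(1+o(1))kT$.

Step 6) By (19) and (20), every forecast satisfies

$$\sup_{\mathcal U_T}\mathcal E\ge\frac kT\,\{\omega_h^2-o(H^2)\},$$

with a remainder that does not depend on the forecast. For the fixed process $\Psi^0$, Lemma 1(c) shows that $\omega_h^2/S_h^2\to c(1)^2$ as $h\to\infty$. Hence $H^2/\omega_h^2$ is bounded over all $h$ with $\omega_h^2\ne0$. Moreover,

$$\log(N_1/h)\ge\Big(1-\frac{\gamma}{1-\alpha}\Big)\log(T/h).$$

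Letting $\gamma\downarrow0$ after $T\to\infty$ proves the lower bound in (a). If $\psi^0$ satisfies (2), all members of $\mathcal U_T$ satisfy it with $2C_1$. So Proposition 2(b) and (15) give the matching upper bound in both stated cases.

For (b), apply the lower bound at the random walk $\psi^0=1/(1-z)$, $c=1$. There $\omega_h^2=h^2$, while $\sigma_h^2\le h$ throughout $\mathcal U_T$. The matching upper bound is Proposition 2(a). ∎

### Proof of Proposition 4

Put $\eta=q(z)(1-z)^d\psi-1$. The variance in question is $1+\|\eta\|^2$. Suppose that the claim fails. Then along some sequence $p\to\infty$ we have $p\|\eta\|^2\to0$ and $d\to d_*\in[0,1]$.

Let $G_p=(1-z)^{1-d}/\psi$. By Lemma 1(a), $|G_p|\le2|\lambda|^{1-d}$. Since $G_p\eta=(1-z)q-G_p$, the coefficients of $G_p\eta$ and $-G_p$ agree beyond index $p+1$.

Take a real smooth function $\varphi$ with compact support in $(1,\infty)$, and put $\Phi_p=\sum_j\varphi(j/p)z^j$. Summation by parts gives $|\Phi_p|\le C_\varphi\,p(1+p|\lambda|)^{-3}$. For large $p$,

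$$p^{1-d}\Big|\int G_p\bar\Phi_p\Big|=p^{1-d}\Big|\int G_p\eta\,\bar\Phi_p\Big|\le C_\varphi\sqrt p\,\|\eta\|\ \longrightarrow\ 0 .$$

Substitute $\lambda=-t/p$ on the left. Dominated convergence yields

$$\int_{\mathbb R}G(it)\int_{\mathbb R}\varphi(v)e^{itv}\,dv\,dt=0,\qquad G(\zeta)=\frac{\zeta^{1-d_*}}{1+\zeta^{-d_0}} .$$

The function $G$ is analytic in the right half-plane, continuous up to its boundary and bounded by $1+|\zeta|$. It is therefore the Laplace transform of a tempered distribution supported in $[0,\infty)$. The last display shows that this distribution vanishes on $(1,\infty)$. It has compact support, so $G$ extends to an entire function.

However, for $0<\zeta<1$,

$$G(\zeta)=\sum_{m\ge0}(-1)^m\zeta^{1-d_*+(m+1)d_0}.$$

Analyticity at zero forces $d_0=1$ and $d_*\in\{0,1\}$. Then $G(\zeta)=\zeta^{2-d_*}/(1+\zeta)$ has a pole at $-1$, a contradiction. ∎
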